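# Insurance prices for nonconvex problems of stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concave multistage problem, a fair linear insurance makes the optimal program optimal in almost every scenario. We determine how much of this survives when each decision includes a choice among finitely many alternatives. Consecutive choices earn arbitrary integrable rewards and drive a vector of stocks through non-expanding linear dynamics. The stocks enter the payoff through concave functions, and the data may be arbitrarily dependent. In almost every scenario, the mean disappointment of a suitable randomized program is at most the cost of a Gaussian error in the stocks plus a switching term. For stock utilities of bounded total Lipschitz constant, the duality gap is bounded independently of the horizon $N$ if there are no switching costs, and is $O(\sqrt N)$ if they are bounded. For packing problems with almost sure budgets of size $B$, and with a bounded amount and number of resources per decision, the relative gap is $O(\sqrt{\log B}/B)$ for every horizon. All three estimates are sharp up to constants.

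## 1. Introduction

**1.** This paper concerns Lagrange multipliers for the information constraints in multistage problems with indivisible decisions. For concave problems such multipliers were constructed by Rockafellar and Wets [20] and by Evstigneev [10]; see [19] for later results. Following a suggestion of Dynkin, the paper [10] reads them as insurance prices: a planner who buys a fair insurance, linear in the decisions, never regrets those decisions afterwards (see also [11]).

Without concavity some regret may be unavoidable. Our purpose is to find its size. The answer does not involve the probability space, the number of alternatives or the dependence between the data. If the reward for a choice does not depend on the preceding choice, all the indivisibilities together cost no more than a Gaussian error in the stocks on the scale of a *single* decision.

**2.** The least mean regret is the duality gap of scenario decomposition [5]. It need not vanish as the number of scenarios grows [22]. It is compared with other gaps in [6], and it is studied for random two-stage packing problems in [7]. Penalties depending nonlinearly on the whole state close the gap [4, 21], but they no longer attach a price to each decision.

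The classical estimates of duality gaps rest on the Shapley–Folkman theorem [2, 23]. On a scenario tree they grow with the number of nodes. Independent randomization avoids this, but gives weaker orders than ours:

| Problem | Independent randomization | This paper (sharp) |
|---|---|---|
| Lipschitz terminal utility, no switching costs | $N^{1/2}$ | $1$ |
| The same, with bounded switching costs | $N^{2/3}$ (by blocks) | $N^{1/2}$ |
| Budgets of size $B$, relative gap | $\sqrt{(\log B)/B}$ | $\sqrt{\log B}/B$ |

Square-root rates with switching costs are familiar in online learning [14]. For a single cardinality constraint, online rounding without loss is known [18].

**3.** The method comes from vector balancing. Kulkarni, Reis and Rothvoss [15], building on Banaszczyk [3], showed that vectors can be signed online so that all partial sums are subgaussian. Aden-Ali [1], building on [16], gave an explicit rule, which we reproduce as (L3). For the role of the convex order see [9, 13]. These results amount to the case of two equiprobable alternatives without switching costs.

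We combine the rule of [1] with Gustafson's guided walk [12] and apply it recursively to independent copies of a whole randomized program. This keeps the law of each decision, almost keeps the joint law of consecutive decisions, and controls the error even conditionally on the current decision. Repeated halving is a standard device; compare [8, 17]. Two of our lower bounds use the sign-guessing construction of [15].

## 2. The results

**1.** Let $(\Omega,\mathcal F,P)$ be a probability space with $\sigma$-algebras $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N\subseteq\mathcal F$. The decision at date $t$ is a pair $a_t=(i_t,w_t)$. The *alternative* $i_t$ lies in a finite set $I_t$, and $w_t$ lies in a compact convex subset $W_t$ of a Euclidean space. Write $w=(w_1,\dots,w_N)\in W=\prod W_t$, and let $I_0$ be a single point. The stocks $z_t\in\mathbb R^d$ and the payoff are

$$z_0=0,\qquad z_t=T_t(\omega)z_{t-1}+y_t(\omega,i_t),\tag{1}$$

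$$u(\omega,a)=\sum_{t=1}^N r_t(\omega,i_{t-1},i_t)+\sum_{t=1}^N\varphi_t(\omega,z_t,w).\tag{2}$$

Norms are Euclidean, and $\omega$ is often suppressed. We impose two conditions.

**(A)** The matrices $T_t$, the vectors $y_t(\cdot,i)$ and the numbers $r_t(\cdot,i,j)$ are $\mathcal F_t$-measurable. The operator norm of $T_t$ is at most $1$, $y_t$ is bounded and $r_t$ is integrable. For a constant $\delta>0$, we have $|y_t(\omega,i)-y_t(\omega,j)|\le\delta$ for all $\omega,t,i,j$.

**(B)** The function $\varphi_t$ is $\mathcal F$-measurable in $\omega$, and finite, concave and continuous on $\mathbb R^d\times W$. On each bounded subset, $|\varphi_t|$ is dominated by an integrable function of $\omega$.

A *program* is a sequence $x=(x_t)$ of $\mathcal F_t$-measurable decisions. The problem is:

**(I)** Maximize $Eu(\omega,x(\omega))$ over all programs.

Let $V$ be the supremum. The dependence of rewards on preceding choices is measured by

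$$\kappa(\omega)=\sum_t\max_{i,i',j}|r_t(\omega,i,j)-r_t(\omega,i',j)|.$$

For example, a cost $K$ for each change of alternative gives $\kappa\le KN$.

**2.** Identify $I_t$ with the vertices of the simplex $\Delta_t$ of distributions on $I_t$, so that $a_t$ is a vector. A *fair insurance* is a sequence of integrable random vectors $q_t$ with $E(q_t|\mathcal F_t)=0$. It pays $Q(\omega,a)=\sum_tq_t(\omega)a_t$, which has mean zero along every program. Put

$$D_q(\omega,a)=\max_{a'}(u+Q)(\omega,a')-(u+Q)(\omega,a),\qquad H(q)=E\max_a(u+Q)(\omega,a).$$

We call $D_q\ge0$ the *disappointment*. Since $ED_q(\omega,x)=H(q)-Eu(\omega,x)$, the infimum of the mean disappointment is the duality gap

$$\Gamma=\inf_qH(q)-V.$$

Now extend $u$ to a function $U$ on $\prod(\Delta_t\times W_t)$. Extend $y_t$ linearly to $\Delta_t$. Replace $r_t$ by $\bar r_t(\lambda,\mu)$, the greatest mean of $r_t$ over distributions on $I_{t-1}\times I_t$ with marginals $\lambda,\mu$. This function is concave and piecewise linear. We obtain a concave problem:

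**(II)** Maximize $EU(\omega,x(\omega))$ over $\mathcal F_t$-measurable $x_t\in\Delta_t\times W_t$.

It has a solution by [10]. Fix any solution $\bar x=(\bar\lambda_t,\bar w_t)$, and denote its stocks by $\bar z_t$.

A *randomized program* may also depend on the outcome $\theta$ of a lottery independent of $\omega$; its $t$-th term is measurable with respect to $\mathcal F_t$ and $\theta$ jointly. The symbols $M$ and $\Pr$ denote mean and probability over auxiliary randomness, **with $\omega$ held fixed**. The letter $G$ denotes an auxiliary standard Gaussian vector in $\mathbb R^d$. We write $X\prec\alpha$ if $M\psi(X)\le M\psi(\sqrt\alpha\,G)$ for every convex $\psi:\mathbb R^d\to\mathbb R$.

**Theorem 1.** *Under (A) and (B) there is a fair insurance $q$ with the following property. Let $\tau\ge0$ and $\sigma^2=5\delta^2(1+\tau^2)$. There is a randomized program $x$ whose stocks satisfy $e_t:=z_t-\bar z_t\prec\sigma^2$ for all $t$, and for almost every $\omega$*

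$$MD_q(\omega,x)\le\frac{2\kappa(\omega)}{\tau}+\sum_t\big[\varphi_t(\bar z_t,\bar w)-M\varphi_t(\bar z_t+\sigma G,\bar w)\big].\tag{3}$$

*Here $0/0=0$. The expectation of the right side bounds $\Gamma$. In particular, if $\varphi_t$ is $\ell_t(\omega)$-Lipschitz in $z$ and $\ell=E\sum_t\ell_t<\infty$, then*

$$\Gamma\le3\ell\delta\sqrt d+5\big(\ell\delta\sqrt d\;E\kappa\big)^{1/2}.\tag{4}$$

*If $\kappa=0$, then almost surely the realized sequence $x$ is an exact maximizer of the insured payoff in which each $\varphi_t(z,w)$ is replaced by $\varphi_t(z-e_t,w)$, the realized $e_t$ being held fixed.*

Thus for $\kappa=0$ we may take $\sigma=\sqrt5\,\delta$. Dynkin's conclusion then holds exactly after a correction of the stocks that does not accumulate over time. For terminal or discounted Lipschitz utilities, (4) is then independent of $N$.

**3.** The estimates cannot be improved beyond their constants. Call a problem *binary* if $\Omega$ is finite, there are no variables $w_t$, each $T_t$ is the identity, and each date offers two alternatives with increments $\pm v_t(\omega)$, where $|v_t|\le\delta/2$.

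**Theorem 2.** *(a) Let $d\ge2$ and let $h:[0,\infty)\to\mathbb R$ be convex and nondecreasing, with $h(0)=0$. Let $\Gamma_h$ be the supremum of $\Gamma$ over binary problems, of all horizons, with payoff $-h(|z_N|)$. Then*

$$Mh(\delta|G|/111)\le\Gamma_h\le Mh(\sqrt5\,\delta|G|).$$

*(b) Let $d\ge1$ and $K,\delta>0$. For every sufficiently large $N$ there is a binary problem with $\kappa\le KN$, $\ell=1$ and $\Gamma\ge\frac15(KN\delta\sqrt d)^{1/2}$.*

**4.** We next admit phase constraints that must hold with probability one. A *budget problem* is specified by the following condition.

**(C)** The payoff is $\sum_tr_t(\omega,i_t)$, with $r_t\ge0$ integrable. The constraints are $\sum_{s\le t}y_s(\omega,i_s)\le b_t(\omega)$ for all $t$. The functions $r_t,y_t,b_t$ are $\mathcal F_t$-measurable. The vectors $y_t(\omega,i)$ are nonnegative, have norm at most $1$, and have at most $L\ge1$ nonzero coordinates. Each $I_t$ contains an idle alternative, for which $y_t=0$ and $r_t=0$. Finally, $b_1\le b_2\le\cdots$, and every coordinate of $b_1$ is at least $B\ge3$.

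Here $V$ and $H(q)$ are computed over sequences satisfying the constraints.

**Theorem 3.** *Every budget problem has a fair insurance $q$ with*

$$V\ge\Big(1-\frac{21\sqrt{\ln(LB)}}{B}\Big)H(q).\tag{5}$$

*Conversely, there is an absolute $c>0$ such that, for all large $B$, some budget problem with $d=L=4$ satisfies $V\le(1-c\sqrt{\ln B}/B)H(q)$ for every fair insurance.*

The factor in (5) is independent of the horizon, the total number of resources and the sizes of the rewards.

**5.** All the upper bounds come from one rounding statement. In it, programs consist of alternatives only.

**Proposition 1.** *Assume (A). Let $\xi$ be any randomized program, let $\bar z_t=Mz_t(\xi)$, and let $\tau\ge0$. There is a randomized program $i=(i_t)$ with the following properties for every $\omega$, where $e_t=z_t(i)-\bar z_t$.*

*(a) Each $i_t$ has the law of $\xi_t$. If $\tau>0$, the laws of $(i_s,\dots,i_t)$ and $(\xi_s,\dots,\xi_t)$ differ by at most $2(t-s)/\tau$ on every event.*

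*(b) $e_t\prec5\delta^2(1+\tau^2)$ for every $t$.*

*(c) If $\tau=0$, then for each unit vector $n$, each $\rho\ge0$ and each $j$ with $\Pr(i_t=j)>0$,*

$$\Pr(n\cdot e_t>4\delta+\rho\mid i_t=j)\le\exp\big(-\rho^2/(10\delta^2)\big).$$

Section 3 collects the auxiliary facts, and Section 4 gives the proofs.

## 3. Lemmas on multipliers and random signs

**1.** We use the concave theory in the following form.

**(L1)** (Evstigneev [10]). *Let $C_t$ be nonempty compact convex subsets of Euclidean spaces. Let $U(\omega,c)$ be measurable in $\omega$, concave and continuous in $c\in\prod C_t$, and bounded in modulus by an integrable function. Then $EU$ attains its maximum over $\mathcal F_t$-measurable $x_t\in C_t$. There is a fair insurance such that, for each maximizer $\bar x$ and almost every $\omega$, the point $\bar x(\omega)$ maximizes $(U+Q)(\omega,\cdot)$ on $\prod C_t$.*

This is Theorem 1 and Proposition 1 of [10] with $g_t\equiv1$. They are applied in the affine hulls of the $C_t$, where the interior point condition holds automatically.

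**2.** The relation $\prec$ has these elementary properties.

**(L2)** *(a) If $X\prec\alpha$, then $cX\prec c^2\alpha$, and $X\prec\alpha'$ for $\alpha'\ge\alpha$.*

*(b) If $X\prec\alpha$, and $Y\prec\beta$ conditionally on a $\sigma$-algebra for which $X$ is measurable, then $X+Y\prec\alpha+\beta$.*

*(c) A sum of $m$ vectors with law $N(0,\alpha I)$, however dependent, is $\prec m^2\alpha$.*

*(d) If $X$ has mean zero and takes values in a set of diameter $D$, then $X\prec\pi D^2/2$.*

*Proof.* Parts (a) and (c) follow from Jensen's inequality. For (b), first replace $Y$ by an independent Gaussian vector, then condition on that vector and replace $X$.

For (d), take independently a copy $X'$ of $X$ and a standard normal number $g$. Since $X-X'$ is symmetric and $M|g|=\sqrt{2/\pi}$, Jensen's inequality gives

$$M\psi(X)\le M\psi(X-X')\le M\psi\big(\sqrt{\pi/2}\;g(X-X')\big).$$

For fixed $v$, the vector $gv$ has the law of the projection of $|v|G$ on the line through $v$. That projection is a conditional mean of $|v|G$, so $gv\prec|v|^2$. ∎

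**3.** Consider fixed matrices $T_t$ of norm at most $1$ and fixed vectors $v_t$ with $|v_t|\le1$. A *sign rule* produces $\varepsilon_t=\pm1$ as a Borel function of $T_1,v_1,\dots,T_t,v_t$ and a lottery. Put $S_0=0$ and $S_t=T_tS_{t-1}+\varepsilon_tv_t$. The rule is *fair* if $\Pr(\varepsilon_t=1)=1/2$ for all inputs and all $t$. Write $R_t=(I-T_tT_t^\top)^{1/2}$.

**(L3)** (Aden-Ali [1], for $T_t=I$). *There is a fair sign rule with $S_t\prec9$ for all $t$.*

*Proof.* We maintain three standard Gaussian vectors $X^1,X^2,X^3$ with sum $S_t$. Start from the triple $G\cos(2\pi j/3)+G'\sin(2\pi j/3)$, $j=1,2,3$, where $G'$ is an independent copy of $G$. Its sum is zero. At date $t$, first replace $X^j$ by $T_tX^j+R_tY^j$, where $(Y^j)$ is a fresh triple of the same kind. The laws are preserved, and the sum becomes $T_tS_{t-1}$.

Next move $X^j$ to $X^j+\chi_jv_t$. Here $\chi_j\in\{0,\pm1\}$ takes the values $\pm1$ with probabilities

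$$p_j^\pm=\tfrac13\min\{1,\gamma(X^j\pm v_t)/\gamma(X^j)\},$$

and $\gamma$ is the standard Gaussian density. This move is reversible for $\gamma$, so it preserves each law. We must couple the $\chi_j$ so that $\varepsilon_t=\chi_1+\chi_2+\chi_3=\pm1$.

The two density ratios have product $e^{-|v_t|^2}>1/4$, so $p_j^++p_j^-\ge1/3$. Hence $(p_j^+,p_j^-)$ lies in the triangle with vertices $(\frac13,0)$, $(0,\frac13)$, $(\frac13,\frac13)$. By randomizing with barycentric weights, we may assume that each pair is a vertex. Let $k$ of the pairs equal $(\frac13,\frac13)$. Then $3+k$ combinations of an index and a sign are permitted, each requiring probability $1/3$.

If $k=1$ or $2$, give mass $k/6$ to one nonconstant vector in $\{\pm1\}^3$ that uses only permitted signs. If $k=3$, give mass $1/4$ to each of $\pm(1,1,-1)$. If $k=0$, assign nothing at this stage. No combination has received more than $1/3$. Give the remainder of each to the corresponding signed coordinate vector. The total mass is $k/6+(3+k)/3-k/2=1$, and each vector used has coordinate sum $\pm1$.

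Now (L2c) gives $S_t\prec9$. Multiplying all signs by one independent fair sign makes the rule fair. ∎

**(L4)** *For every $\tau>0$ there is a fair sign rule with*

$$S_t\prec9+4\tau^2,\qquad\Pr(\varepsilon_t\ne\varepsilon_{t-1})\le\frac1{\tau\sqrt{2\pi}}.$$

*Proof.* Let $\gamma$ now be the density of $N(0,\tau^2I)$. Start with $Z=Z'$ of this law and an independent fair sign $\eta$. At date $t$, first replace $Z,Z'$ by $T_tZ+\tau R_tY$ and $T_tZ'+\tau R_tY$, using one fresh standard Gaussian $Y$. Then, with probability $\min\{1,\gamma(Z+\eta v_t)/\gamma(Z)\}$, *accept*: move $Z$ to $Z+\eta v_t$. Otherwise *reject*: keep $Z$ and reverse $\eta$.

The joint density $\gamma(z)/2$ of $(Z,\eta)$ is preserved. Indeed, the point $(z,\eta)$ receives $\frac12\min\{\gamma(z-\eta v_t),\gamma(z)\}$ through acceptance, and the rest of $\frac12\gamma(z)$ through rejection at $(z,-\eta)$. The probability of rejection is

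$$1-\int\min\{\gamma(z),\gamma(z+v_t)\}\,dz=\Pr\Big(|g|\le\frac{|v_t|}{2\tau}\Big)\le\frac1{\tau\sqrt{2\pi}},$$

where $g$ is standard normal.

Run (L3), with its own lottery, on the vectors equal to $v_t$ at rejections and $0$ at acceptances. Call its sums $S'_t$. Take $\varepsilon_t=\eta$ at an acceptance, and take the sign supplied by (L3) at a rejection. After date $t$ we have $S_t=Z-Z'+S'_t$. Here $Z-Z'\prec4\tau^2$ by (L2c), and $S'_t\prec9$ conditionally on the whole walk. So (L2b) gives the first claim.

The sign does not change between two consecutive acceptances. If exactly one of the dates $t-1,t$ is a rejection, it changes with conditional probability $1/2$. Thus the probability of a change is at most half the mean number of rejections at these two dates. A final common random sign makes the rule fair. ∎

**4.** Two observations serve for the lower bounds.

**(L5)** *Suppose that for each $\omega$ there is a distribution on feasible sequences of alternatives, all with payoff $c$, such that the law $\lambda_t$ of the $t$-th term does not depend on $\omega$. Then $H(q)\ge c$ for every fair insurance.*

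Indeed, $\max_a(u+Q)\ge c+\sum q_t\lambda_t$, and $Eq_t=0$.

**(L6)** (cf. [15]). *Let $\zeta_1,\zeta_2,\dots$ be independent fair signs. By a fixed rule, choose a unit vector $v_t\in\mathbb R^2$ orthogonal to $\sum_{s<t}\zeta_sv_s$. Suppose each sign $\varepsilon_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. Then with probability $2^{-k}$ we have $\varepsilon_t=\zeta_t$ for all $t\le k$, and on this event $|\sum_{t\le k}\varepsilon_tv_t|=\sqrt k$.*

This follows from independence and Pythagoras' theorem.

## 4. Proofs of the results

**1. Proof of Proposition 1.** Fix $\omega$. Every operation below is Borel and, at date $t$, uses only the data of dates up to $t$. Its result is therefore a randomized program.

*1st step: merging two copies.* Suppose a randomized program has the same one-date laws as $\xi$ and has errors $e_t\prec\alpha$. Run two independent copies $i',i''$, with errors $e',e''$. Feed the vectors

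$$v_t=\big(y_t(i'_t)-y_t(i''_t)\big)/\delta$$

to the rule (L4) with a parameter $\tau'$, or to (L3) if $\tau'=0$, using a new lottery. Put $i_t=i'_t$ if $\varepsilon_t=1$ and $i_t=i''_t$ otherwise. Neither copy reacts to these signs, so the lemmas apply conditionally on $(i',i'')$.

By fairness, $\varepsilon_t$ is independent of $(i',i'')$. The copy selected by $\varepsilon_t$ therefore has the old law as a whole sequence. In particular, the one-date laws are preserved. For $\tau'>0$, the merged program agrees with that copy at dates $s,\dots,t$, except with probability at most $(t-s)/(\tau'\sqrt{2\pi})$.

By linearity of (1), the new error is

$$e_t=\tfrac12(e'_t+e''_t)+\tfrac\delta2S_t.\tag{6}$$

By (L2), the new parameter is

$$\alpha_{\rm new}=\alpha/2+\delta^2(9/4+\tau'^2).\tag{7}$$

*2nd step: iteration.* The errors of $\xi$ are centered and lie in sets of diameter at most $N\delta$. By (L2d) we may start with $\alpha=\pi N^2\delta^2/2$. Choose $k$ with $2^k\ge\pi N^2$. Merge $k$ times, using the parameters $\tau2^{j/3}$ in the order $j=k-1,\dots,0$. Since $\sum_{j\ge0}2^{-j/3}<4.85$, formula (7) gives the final value

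$$\alpha\le\frac{\delta^2}2+\delta^2\sum_{j\ge0}2^{-j}\Big(\frac94+\tau^22^{2j/3}\Big)\le5\delta^2(1+\tau^2).$$

The changes in the law of $(i_s,\dots,i_t)$ add up to at most $4.85(t-s)/(\tau\sqrt{2\pi})\le2(t-s)/\tau$. This proves (a) and (b).

*3rd step: conditioning on a decision.* Let $\tau=0$. Along the same iteration we prove that

$$M\big(e^{\mu\,n\cdot e_t}\mid i_t=j\big)\le\exp(\mu m+\mu^2\alpha/2)\qquad(\mu>0),\tag{8}$$

where $m=N\delta$ initially and $m_{\rm new}=m/2+1.8\delta$. The initial case follows from $|e_t|\le N\delta$.

Consider one merge. Put $X=\frac\delta2n\cdot S_t$ and $\beta=3\delta/2$. Let $M'$ be the mean given $(i',i'',\varepsilon_t)$. Each value of $\varepsilon_t$ has probability $1/2$ given $(i',i'')$, so (L3) yields $M'e^{\mu X}\le2e^{\mu^2\beta^2/2}$ for all $\mu$. With $p=1+1/(\mu\beta)$ we get

$$M'e^{\mu X}\le(M'e^{p\mu X})^{1/p}\le2^{1/p}e^{p\mu^2\beta^2/2}\le\exp(1.2\mu\beta+\mu^2\beta^2/2).\tag{9}$$

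The event $\{i_t=j\}$ is the disjoint union of $\{\varepsilon_t=1,\,i'_t=j\}$ and $\{\varepsilon_t=-1,\,i''_t=j\}$. Given the first event, $i'$ has its law conditioned on $i'_t=j$, while $i''$ is independent of it and has its original law. In (6), apply (9) to the last term, (8) to $e'_t$, and the relation $e''_t\prec\alpha$ to $e''_t$. The second event is symmetric. This gives (8) with the new parameters.

At the end, $m\le2^{-k}N\delta+3.6\delta\le4\delta$ and $\alpha\le5\delta^2$. The exponential Markov inequality gives (c). ∎

**2. Proof of Theorem 1.** Take $q$ from (L1) for problem (II). Since $U$ extends $u$,

$$\max_a(u+Q)(\omega,a)\le(U+Q)(\omega,\bar x)\quad\text{a.e.}\tag{10}$$

Among the distributions attaining $\bar r_t(\bar\lambda_{t-1},\bar\lambda_t)$, let $\pi_t$ be the one of least Euclidean norm. It is a semialgebraic, hence Borel, function of $(r_t,\bar\lambda_{t-1},\bar\lambda_t)$, so it is $\mathcal F_t$-measurable. Let $\xi$ move from $i$ to $j$ at date $t$ with probability $\pi_t(i,j)/\bar\lambda_{t-1}(i)$; if the denominator is zero, use a fixed transition. Then $(\xi_{t-1},\xi_t)$ has law $\pi_t$, and $Mz_t(\xi)=\bar z_t$.

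Apply Proposition 1 to $\xi$ and put $x_t=(i_t,\bar w_t)$. We compare the three parts of the insured payoff.

- By (a) and linearity, $MQ(\omega,x)=Q(\omega,\bar x)$.
- By (b) and concavity, $M\varphi_t(z_t,\bar w)\ge M\varphi_t(\bar z_t+\sigma G,\bar w)$.
- Write $r_t(i,j)$ as $\min_{i'}r_t(i',j)$ plus a remainder. The first term has the same mean under both programs. The remainder lies between $0$ and the $t$-th term of $\kappa$. So (a) gives $\sum Mr_t(i_{t-1},i_t)\ge\sum\bar r_t(\bar\lambda_{t-1},\bar\lambda_t)-2\kappa/\tau$.

Together with (10), these prove (3). By Fubini's theorem, some fixed outcome of the lottery gives an ordinary program whose mean disappointment is at most the expectation of the right side of (3). This bounds $\Gamma$.

In the Lipschitz case, $M|G|\le\sqrt d$ gives

$$\Gamma\le2E\kappa/\tau+\sqrt5\,(1+\tau)\,\ell\delta\sqrt d.$$

Taking the infimum over $\tau$ proves (4).

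Finally let $\kappa=0$, so that the rewards in $U$ are linear. Fix a realization $x$ with $\bar\lambda_t(i_t)>0$ for all $t$; this holds almost surely. Let $\tilde u$ be the insured payoff with the corrected functions $\varphi_t(z-e_t,w)$. For any sequence $a$ and small $\epsilon>0$, the point $\bar x+\epsilon(a-x)$ lies in $\prod(\Delta_t\times W_t)$. Its stocks are $(1-\epsilon)\bar z_t+\epsilon(z_t(a)-e_t)$. By (L1) and concavity,

$$0\ge(U+Q)\big(\bar x+\epsilon(a-x)\big)-(U+Q)(\bar x)\ge\epsilon\,[\tilde u(a)-\tilde u(x)].$$

Thus $x$ maximizes $\tilde u$. ∎

**3. Proof of Theorem 2.** For the upper bound in (a), note that $\bar\lambda_t=(\frac12,\frac12)$ solves (II) and has $\bar z_N=0$. Apply Theorem 1 with $\tau=0$.

*1st step: preliminary dates.* Both examples consist of main dates, described below, preceded by preliminary dates with no information and no rewards. For each main date and each possible value $v$ of its vector, we insert two preliminary dates with increments $\pm v/2$. Such a pair can contribute $0$ or $-v$.

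A planner who knows $\omega$ can therefore choose $+$ at every main date and still make the stock vanish at any one prescribed date from the end of the preliminary phase onward. Reversing all signs does the same. In both examples these two sequences have payoff $0$, and their equal mixture has one-date laws $(\frac12,\frac12)$. By (L5), $\Gamma\ge-V$.

*2nd step: part (a).* Fix $n\ge1$ and take $m=\lfloor d/2\rfloor$ orthogonal coordinate planes. The main dates form $m$ consecutive blocks of length $n$, one for each plane, with independent data. In a block we offer the vectors of (L6), multiplied by $\delta/2$, at the first $\nu$ dates, and zero afterwards. The length $\nu\in\{0,\dots,n\}$ is independent of the signs $\zeta$, and $P(\nu=k)\ge2^{-k-1}$ for each $k\le n$. The length is revealed at the start of the block, and $\zeta_t$ after the $t$-th decision of the block.

Fix a program. Let $\rho_j$ be the length of the final stock's component in plane $j$, in units of $\delta/2$. Condition on the history before block $j$, and let $0<\rho\le\sqrt n/2$.

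If the component starts the block with length at least $\rho$, then $\rho_j\ge\rho$ whenever $\nu=0$. Otherwise put $k=\lceil4\rho^2\rceil$. By (L6), with probability at least $2^{-2k-1}$ the block adds a vector of length $\sqrt k\ge2\rho$. In either case, the conditional probability of $\rho_j\ge\rho$ is at least

$$2^{-8\rho^2-3}\ge\tfrac18e^{-6\rho^2}.$$

Thus $\rho_j$ conditionally dominates, in distribution, the variable $\chi_j\min\{|g_j|/\sqrt{12},\sqrt n/2\}$. Here the $g_j$ are standard Gaussian in $\mathbb R^2$, the $\chi_j$ are Bernoulli with mean $1/8$, and all are independent.

Since $h$ is nondecreasing, we may substitute these variables for $\rho_m,\dots,\rho_1$ in turn. Let $n\to\infty$ by monotone convergence, and then apply Jensen's inequality in $(\chi_j)$. We obtain

$$\Gamma_h\ge Mh\big(\delta|G'|/(16\sqrt{12})\big),$$

where $G'$ consists of the first $2m$ coordinates of $G$. At most one coordinate is left over. Hence the triangle inequality and convexity give $Mh(c|G|/2)\le Mh(c|G'|)$ for every $c>0$. Since $32\sqrt{12}<111$, part (a) follows.

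*3rd step: part (b).* The main dates form $n$ cycles. Each cycle has $d$ blocks of $m$ dates, and block $j$ offers $\pm\delta/2$ times the $j$-th coordinate vector. A change of sign inside a block costs $K$. Let $Z_k$ be the stock after cycle $k$, and $Z_0$ the stock after the preliminary phase. The planner also pays $|Z_J|$, where $J$ is uniform on $\{0,\dots,n\}$. All $\mathcal F_t$ are trivial. This uses $3nmd$ dates, and any remaining dates have zero increments.

Suppose a program changes sign in $s_k$ blocks of cycle $k$. Then

$$|Z_k|+|Z_{k-1}|\ge\tfrac12m\delta\sqrt{d-s_k}\ge\tfrac12m\delta\sqrt d\,(1-s_k/d).$$

Its expected cost is therefore at least

$$\sum_{k=1}^n\Big[Ks_k+\frac{m\delta\sqrt d}{4(n+1)}\Big(1-\frac{s_k}d\Big)\Big]\ge\min\{Knd,\;m\delta\sqrt d/8\}.$$

Take $m=\lfloor(8KN/(3\delta\sqrt d))^{1/2}\rfloor$ and $n=\lfloor N/(3md)\rfloor$. As $N\to\infty$, both terms of the minimum are asymptotic to $(KN\delta\sqrt d/24)^{1/2}$. Since $24<25$, part (b) follows. ∎

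**4. Proof of Theorem 3.** Put $\eta=10\sqrt{\ln(LB)}/B$. Since $H(q)\ge V\ge0$, we may assume $\eta<1/2$.

*1st step: the insurance.* For $\lambda\in\prod\Delta_t$, let $z_t(\lambda)$ be the cumulative consumption. Define

$$F_t(\lambda)=\max_{s\le t}\max_{l\le d}\big(z_s^l(\lambda)/b_s^l-1\big)^+,\qquad U(\lambda)=\sum_tr_t\lambda_t-\frac{F_N(\lambda)}\eta\sum_t\max_jr_t(j).$$

The function $U$ satisfies the hypotheses of (L1), and it equals the payoff on feasible sequences of alternatives. Let $\bar\lambda$ and $q$ be given by (L1). Then $H(q)\le EU(\bar\lambda)$.

*2nd step: a reserve.* While $F_t(\bar\lambda)\le\eta$, let $\lambda'_t$ equal $(1-2\eta)\bar\lambda_t$, with the remaining mass on the idle alternative. Afterwards let $\lambda'_t$ be idle. Then $\lambda'_t$ is $\mathcal F_t$-measurable. Since the budgets are nondecreasing,

$$z_t(\lambda')\le(1-2\eta)(1+\eta)b_t\le(1-\eta)b_t.$$

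Moreover, $\sum r_t\lambda'_t\ge(1-2\eta)U(\bar\lambda)$. This is clear if $F_N(\bar\lambda)\le\eta$, and otherwise $U(\bar\lambda)\le0$.

*3rd step: rounding.* Let $\xi$ draw its alternatives independently from the laws $\lambda'_t$. Apply Proposition 1 with $T_t=I$, $\tau=0$ and $\delta=\sqrt2$. Treat the resulting $i_t$ as proposals. Replace a proposal by the idle alternative if it uses a resource $l$ for which the cumulative *proposed* consumption $z_t^l(i)$ exceeds $b_t^l$.

Actual consumption never exceeds proposed consumption. So each budget holds whenever its resource is actually used, and hence at all dates.

A replacement requires $e_t^l>\eta B$ for one of the at most $L$ resources used by the proposal. For $B\ge3$ we have $\eta B-4\sqrt2\ge\sqrt{20\ln(LB)}$. By Proposition 1(c), the probability of replacement, given $\omega$ and the proposal, is at most $L/(LB)=1/B$. The expected reward is thus at least

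$$(1-1/B)(1-2\eta)\,EU(\bar\lambda)\ge\Big(1-\frac{21\sqrt{\ln(LB)}}B\Big)H(q).$$

Fixing a suitable outcome of the lottery proves (5).

*4th step: the converse.* Put $n=\lceil3B\rceil$ and $k=\lfloor\frac12\log_2B\rfloor$. Each of four resources has the constant budget $(n+k+2)/3$. Idling is always allowed.

The first $n$ dates carry no information. Each offers the bundle $\frac13(1,1,1,1)$ with reward $1/n$. Each of the next $k$ dates offers the two bundles

$$\tfrac13\big(1+\varepsilon v_t^1,\;1-\varepsilon v_t^1,\;1+\varepsilon v_t^2,\;1-\varepsilon v_t^2\big),\qquad\varepsilon=\pm1,$$

each with reward $1/k$. The vectors $v_t$ come from (L6), and $\zeta_t$ is revealed after the corresponding decision. Condition (C) holds.

For each $\omega$, an extreme point of $\{\alpha\in[-1,1]^k:\sum\alpha_tv_t=0\}$ has at most two coordinates different from $\pm1$. Rounding them gives signs with $|\sum\varepsilon_tv_t|\le2$. Taking all the early bundles and then either these signs or their opposites is feasible and earns $2$. By (L5), $H(q)\ge2$ for every fair insurance.

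Now fix a feasible program, and suppose it skips $m$ early bundles. If $m+2\ge\sqrt{k/2}$, it loses at least $(\sqrt{k/2}-2)/n$ out of the total reward $2$. Suppose instead that $m+2<\sqrt{k/2}$, and record idling as the sign $+$. With probability $2^{-k}$ the recorded signs coincide with $\zeta_1,\dots,\zeta_k$. On this event the program must idle at one of the last $k$ dates. Otherwise some resource would be consumed in an amount at least $(n-m+k+\sqrt{k/2})/3$, which exceeds its budget. Hence

$$V\le2-\min\Big\{\frac{\sqrt{k/2}-2}{n},\;\frac{2^{-k}}k\Big\}.$$

For large $B$ the minimum is at least $2c\sqrt{\ln B}/B$, with an absolute $c>0$. This completes the proof. ∎
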